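# Limits of selective randomization inference for subgroup effects under minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao (2025) tests the treatment effect in a data-driven biomarker subgroup by redrawing the assignments of the selected units while fixing all the others, and asks what this conditional distribution looks like under complex designs. We show that it can be almost degenerate under Pocock–Simon minimization. Suppose the trial balances $d$ independent uniform binary factors with a coin of probability $p\in(1/2,1)$, and the biomarker is independent of the factors. If the subgroup has prevalence at most $c_\epsilon(2p-1)^3$ and $d$ is large, a redraw changes on average at most $d+n2^{-(1-\epsilon)d}$ of the $n$ assignments. Neither the base $2$ nor the order $(2p-1)^3$ can be improved. For Gaussian outcomes, this bounds the power of every conditional test after every self-contained selection within the subgroup. We give an example with $\lceil 2\log_2 n\rceil$ factors in which Gao's rule recovers the benefiting subgroup and the oracle test has power tending to one. Yet every test with Gao's selective guarantee after this rule has asymptotic power at most its level. A small random perturbation of the rule restores the power. The constants are not optimized.

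## 1 Introduction

A clinical trial often uses the same data to choose a biomarker cutoff and to test the effect above it. Gao (2025) gives a finite-sample solution. The subgroup is chosen by a *self-contained* rule, which is determined by the units it leaves out. The randomization test then conditions on the assignments of those units. Under a Bernoulli design this conditioning is free, and the procedure nearly matches an oracle that knows the benefiting subgroup.

The validity of the test does not depend on the design, but its power does. Gao's first open question asks for the conditional assignment distribution under designs beyond Bernoulli, complete and stratified randomization. We study this question for minimization and find that the price of conditioning can be exponential in the number of balanced factors.

### 1.1 Motivating design: minimization

Minimization (Taves 1974; Pocock and Simon 1975) is a standard design for trials with too many prognostic factors to stratify on. Each arriving patient receives, with probability $p$, the arm that better balances the factors.

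Because $p<1$, every assignment vector is possible, and each patient's arm is random given the past. One might therefore expect a subgroup to retain randomness in proportion to its size. However, the conditional test also fixes the assignments of unselected patients who arrive *later*. Each of these is a noisy measurement of the current imbalance, and the imbalance records the earlier assignments in the subgroup.

### 1.2 Overview of results

We work with $d$ independent uniform binary factors and an independent biomarker. Write $b=2p-1$, and let $\rho$ be the prevalence of the subgroup.

1. **Small subgroups are frozen** (Theorem 1). If $\rho\le c_\epsilon b^3$ and $d$ is large, the expected number of assignments changed by a redraw lies between a constant times $n2^{-d}$ and $d+n2^{-(1-\epsilon)d}$.

2. **The critical prevalence has order $b^3$** (Theorem 2). If $\rho/b^3$ is large and $b^{-2}\le d\le b^3n$, then with probability close to one a redraw changes a fixed fraction of the subgroup.

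3. **No test statistic repairs the loss** (Theorem 3 and Proposition 1). For Gaussian outcomes, the number of changed assignments limits the power of every conditional test. After Gao's selection rule, every test that is selectively valid for all potential outcomes is a conditional test.

Table 1 shows the consequence in one example.

**Table 1.** Power in Corollary 1, where $d=\lceil2\log_2n\rceil$ and the effect size satisfies $\sqrt{\log n/n}\ll\tau_n\ll1/\sqrt{\log n}$.

| Selection | Test | Limiting power |
|---|---|---|
| Oracle | Unconditional randomization test | $1$ |
| Gao's rule | Any selectively valid test | at most $\alpha$ |
| Gao's rule, replaced by a random cutoff with probability $\gamma$ | The selectively valid test of Section 3.3 | at least $1-\gamma$ |

**Organization.** Section 2 sets up the problem and reviews related work. Section 3 describes the procedures, Section 4 states the results, and Section 5 discusses their limits. The Appendix contains the proofs.

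**Notations.** We write $[n]=\{1,\dots,n\}$, $Z_B=(Z_t)_{t\in B}$ and $\operatorname{sgn}0=0$. The symbol $|\cdot|$ denotes cardinality or Euclidean norm. Logarithms are natural, $\mathsf H$ is Shannon entropy, and $h$ is the binary entropy function.

## 2 Problem formulation

### 2.1 Potential outcome model

Units $t=1,\dots,n$ are indexed in order of enrollment. Unit $t$ has factors $X_t\in\{\pm1\}^d$, a continuous biomarker $S_t$, and real potential outcomes $Y_t(1),Y_t(-1)$. Let $W$ collect these quantities over all units. The assignment is $Z_t\in\{\pm1\}$, and $Y_t=Y_t(Z_t)$ is observed. Throughout, the $X_t$ are i.i.d. uniform, and the $S_t$ are i.i.d. and independent of $X$.

Define
$$I_t=\sum_{i\le t}Z_i,\qquad V_t=\sum_{i\le t}Z_iX_i,\qquad G_t=G_t(Z)=dI_{t-1}+V_{t-1}\cdot X_t .$$
Then $G_t/2=\sum_{j\le d}\sum_{i<t}Z_i1\{X_{ij}=X_{tj}\}$ is the sum of the imbalances at the factor levels of unit $t$. Minimization with equal weights and squared imbalances prefers the arm $-\operatorname{sgn}G_t$. Given $W$, the assignment therefore has law
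$$\pi(z\mid X)=\prod_{t=1}^n\frac{1-b\,z_t\operatorname{sgn}G_t(z)}2,\qquad b=2p-1\in(0,1).\tag{1}$$

Statements about power use the outcome model
$$Y_t(z)=\mu(X_t,S_t)+z\,\tau(S_t)/2+\zeta_t,\tag{2}$$
where the $\zeta_t$ are i.i.d. standard normal and independent of $(X,S)$.

### 2.2 Randomization inference

For $B\subseteq[n]$, let $H_B$ be the hypothesis that $Y_t(1)=Y_t(-1)$ for all $t\in B$. A procedure selects a subgroup $\hat{\mathcal S}$ and tests $H_{\hat{\mathcal S}}$. It never rejects when $\hat{\mathcal S}$ is empty. Following Gao (2025), we call the procedure *selectively valid* if
$$\mathbb P(\text{reject}\mid W,\ \hat{\mathcal S}=B)\le\alpha\tag{3}$$
for every $W$ satisfying $H_B$ under which $B$ can be selected.

### 2.3 Benefiting subgroup

The benefiting subgroup is $A=\{t:S_t>s^*\}$, with prevalence $\rho=\mathbb P(S_t>s^*)>0$. Let $Z^*$ be a fresh draw from $\pi(\cdot\mid X,Z_{A^c})$. Put
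$$D=|\{t:Z^*_t\ne Z_t\}|,\qquad n_{\rm eff}=\mathbb ED=\tfrac12\sum_t\mathbb E\operatorname{Var}(Z_t\mid X,A,Z_{A^c}).\tag{4}$$
Theorem 3 justifies calling $n_{\rm eff}$ an effective sample size. Under independent fair coins it equals $\rho n/2$.

### 2.4 Literature

#### 2.4.1 Selective inference for subgroups

The closest work is Gao (2025), which builds on the conditional randomization tests of Zhang and Zhao (2023) and Freidling, Zhao and Gao (2024). Its power analysis assumes a Bernoulli design, so our results do not contradict its propositions. Cheng, Spector and Janson (2025) develop a general method that shrinks a subgroup using only the excluded data, for i.i.d. observations. The benefit of randomizing a selection is known from Tian and Taylor (2018), and Section 3.3 is an elementary use of that idea.

#### 2.4.2 Minimization

Simon and Simon (2011) study tests that rerun an adaptive design on all units, and Kojima (2026) evaluates power under biased-coin minimization. Hu and Hu (2012) and Hu and Zhang (2020) control imbalances by drift arguments, as we do in Lemma 1. Tao and Zhang (2026) treat covariate-adaptive designs with a diverging number of covariates. We know of no earlier bound on the randomness that minimization leaves in a subgroup once the other assignments are fixed.

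#### 2.4.3 Freezing and erasure codes

Our proof treats $Z$ as a codeword and $A$ as a set of erasures. The union bound over first errors is in the style of Viterbi (1967). The passage from total entropy to individual assignments is the area theorem of Ashikhmin, Kramer and ten Brink (2004). We borrow the word "frozen" from the symmetric binary perceptron, whose typical solutions are isolated (Perkins and Xu 2021; Abbe, Li and Sly 2021). In that model the number of constraints is proportional to $n$. Here $O(\log n)$ factors suffice, although every assignment has positive probability.

## 3 Method

### 3.1 Subgroup selection

We consider deterministic rules computed from the observed data, except in Section 3.3. A rule is *self-contained* (Gao 2025) if, for every $W$, changing the assignments of selected units leaves the selection unchanged.

For such a rule, the event $\{\hat{\mathcal S}=B\}$ is a function of $(X,S,Z_{B^c},Y_{B^c})$. To see this, first reverse all assignments in $B$, with arbitrary counterfactual outcomes. Then take both potential outcomes in $B$ equal to the new outcomes and move to any assignment of $B$. Neither step changes the selection.

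**Example 1 (Gao's rule).** Sort the units by increasing biomarker value into $K=\lceil n^{1/3}\rceil$ batches whose sizes differ by at most one. Stop at the first batch with $\sum Z_tY_t>0$ and select all later batches. If there is no such batch, select nothing. This is Algorithm 1 of Gao (2025) with propensity $1/2$, the marginal treatment probability under (1). There are $K$ possible selections.

### 3.2 Conditional randomization test

Let $\varphi(z,y)\in[0,1]$ be the rejection probability of a test, with its dependence on $(X,S)$ suppressed. We call $\varphi$ a *conditional test* if, whenever the data $(z,y)$ select $B$,
$$\sum_{z'}\pi(z'\mid X,z_{B^c})\,\varphi(z',y)\le\alpha .\tag{5}$$
Gao's test satisfies (5) for every choice of statistic.

### 3.3 Two benchmarks

For a fixed subgroup $B$, let
$$T_B=\sum_{t\in B}(Z_t+b\operatorname{sgn}G_t)Y_t,\qquad P_B=\exp\Big\{-\frac{\max(T_B,0)^2}{2\sum_{t\in B}Y_t^2}\Big\},\tag{6}$$
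with $P_B=1$ if the denominator vanishes. The statistic uses no outcome outside $B$. Under $H_B$, its distribution can therefore be computed by rerunning the whole design. It is also a sum of martingale differences, so the Azuma–Hoeffding inequality shows that $P_B$ is at least the randomization p-value. In particular, $P_B$ is a valid p-value.

The *oracle test* is the unconditional randomization test of $H_A$ based on $T_A$.

The *perturbed procedure* has a parameter $\gamma\in(0,1)$. With probability $1-\gamma$ it uses Gao's rule, and otherwise it picks one of the $K$ possible selections uniformly. It rejects if $P_{\hat{\mathcal S}}\le\alpha\gamma/K$.

## 4 Theoretical properties

### 4.1 Validity

The guarantee (3) conditions only on the selection, so it appears weaker than (5). For Gao's rule it is not.

**Proposition 1.**

(i) After Gao's rule, every selectively valid test is a conditional test.

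(ii) The perturbed procedure is selectively valid.

### 4.2 The conditional assignment distribution

**Theorem 1 (Small subgroups).** For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. Let $p\in(1/2,1)$, $\rho\le c_\epsilon b^3$ and $d\ge d_0(p,\epsilon)$. Then for every $n$,
$$(1-p)^3\rho^2(n-1)\,2^{-d}\ \le\ n_{\rm eff}\ \le\ d+n\,2^{-(1-\epsilon)d}.$$
Moreover, with probability at least $1-n2^{-(1-\epsilon)d}$, we have $Z_t^*=Z_t$ for all $t\le n-d^2$.

Thus, for $n\ll2^{(1-\epsilon)d}$, the conditional distribution is nearly a point mass on all but the last $d^2$ units. Larger subgroups behave differently.

**Theorem 2 (Large subgroups).** Fix $p\in(1/2,1)$ and $\rho$, and let $n\to\infty$, with $d$ allowed to depend on $n$.

(i) If $b^{-2}\le d\le b^3n$, then $\limsup\mathbb P(D\le\rho n/200)\le Cb^3/\rho$, where $C$ is an absolute constant.

(ii) If $\rho>1-h(p)/\log2$, then $\mathbb P(D\le cn)\to0$ for some $c=c(p,\rho)>0$.

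Part (i) shows that the order $b^3$ in Theorem 1 is sharp as $b\to0$. Part (ii) shows that an unfrozen regime exists for every $p$.

The cube has a heuristic explanation. The score $G_t$ has spread of order $d/b$, and reversing $k$ earlier assignments shifts it by about $\sqrt{kd}$. The preferred arm then changes for a fraction $b\sqrt{k/d}$ of later units, each of which gives information of order $b^2$ about the reversal. A linear number of reversals keeps the shift at order $d$ or more. Each unselected unit then supplies information of order $b^3$, while the subgroup supplies entropy of order $\rho$ per unit.

### 4.3 Power analysis

**Theorem 3.** Assume model (2).

(i) Suppose $|\tau(s)|\le\bar\tau$ for $s>s^*$. For every self-contained rule and every conditional test,
$$\mathbb P(\text{reject and }\hat{\mathcal S}\subseteq A)\le\alpha+\tfrac12\bar\tau\sqrt{n_{\rm eff}} .$$

(ii) Suppose $\mu=0$ and $\tau(s)=\tau_n$ for $s>s^*$, with $\tau_n\sqrt n\to\infty$. Consider the conditional randomization test of $H_A$ based on $\sum_{t\in A}Z_tY_t$. Its power is at least $1-Cb^3/(\alpha\rho)-o(1)$ in the setting of Theorem 2(i), and tends to one in the setting of Theorem 2(ii).

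In the regime of Theorem 1, as $\bar\tau\to0$, a rejection within $A$ with probability bounded above $\alpha$ requires $n\gtrsim2^{(1-\epsilon)d}/\bar\tau^2$. The next example shows that the loss occurs even when the selection is accurate.

**Corollary 1.** Fix $p$, $\gamma$ and $\rho\le c_{1/2}b^3$, and let $d=\lceil2\log_2n\rceil$. In model (2), take $\mu=0$, $\tau(s)=-1$ for $s\le s^*$, and $\tau(s)=\tau_n$ for $s>s^*$, where
$$\sqrt{\log n/n}\ll\tau_n\ll1/\sqrt{\log n}.$$

(i) Gao's rule satisfies $\mathbb P(\hat{\mathcal S}\subseteq A)\to1$ and $|A\setminus\hat{\mathcal S}|=O_P(n^{2/3})$.

(ii) After Gao's rule, every selectively valid test rejects with probability at most $\alpha+o(1)$.

(iii) The oracle test has power tending to one. The perturbed procedure rejects with probability at least $1-\gamma-o(1)$.

**Remark 1 (Dependent biomarkers).** The upper bound on $n_{\rm eff}$ and Theorem 3(i) still hold if the pairs $(X_t,S_t)$ are i.i.d., with $X_t$ uniform and $\mathbb P(S_t>s^*\mid X_t)\le\rho$. Use auxiliary coins to enlarge $A$ to a set of prevalence $\rho$ that is independent of $X$. This can only increase the expected variances in (4). The proof of Theorem 3(i) does not use the independence of $X$ and $S$.

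## 5 Discussion

Under minimization with many factors, the assignments outside a small subgroup nearly determine those inside it. A self-contained selection then keeps the conditional test valid but leaves it little power. For Gao's rule, the loss is forced by the selective guarantee itself. In our example, a small amount of randomness in the selection avoids it.

The results have three main limitations. First, the proof gives a very small $c_\epsilon$ and a very large $d_0$, so it does not quantify the loss in a trial with, say, five factors. Second, we treat only independent uniform binary factors and squared imbalances. Third, Proposition 1(i) uses the fact that (3) covers unbounded potential outcomes, and it does not cover other deterministic rules.

We leave open the exact critical prevalence, and the complexity of sampling from the conditional distribution above it.

## Appendix A: Proofs

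Let $\mathcal F_t=\sigma(X_i,Z_i:i\le t)$. We use two published inequalities.

**(LO)** (Erdős 1945). Suppose $|v_1|,\dots,|v_q|\ge v>0$. Their sum with independent uniform signs lies in a given open interval of length $2v$ with probability at most $\binom q{\lfloor q/2\rfloor}2^{-q}\le q^{-1/2}$. Hence it lies in an interval of length $x$ with probability at most $(1+x/(2v))q^{-1/2}$.

**(BE)** (Bentkus 2005). Let $\xi_j$ be independent centered vectors in $\mathbb R^2$ whose sum has invertible covariance $\Sigma$. On every convex set, the law of $\sum\xi_j$ differs from $N(0,\Sigma)$ by at most an absolute constant times $\sum\mathbb E|\Sigma^{-1/2}\xi_j|^3$.

We also use a change of measure. Put $m=\lceil2d/b^2\rceil$. For a given $t\ge m$, let $\mathbb P^\circ$ be the law under which units $t-m+1,\dots,t$ are assigned by fair coins. Under $\mathbb P^\circ$, their vectors $Z_iX_i$ are i.i.d. uniform and independent of $\mathcal F_{t-m}$. On $\mathcal F_t$, the density $d\mathbb P/d\mathbb P^\circ$ has second moment at most $(1+b^2)^m\le e^{3d}$. By Cauchy–Schwarz, for $E\in\mathcal F_t$,
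$$\mathbb P^\circ(E)\le e^{-5d}\quad\Longrightarrow\quad\mathbb P(E)\le e^{-d}.\tag{7}$$

### A.1 The imbalance is often small

Let $M=64/b$. Call time $t$ *balanced* if $|V_t|<dM$ and $|I_t|<2M$.

**Lemma 1.** There is an absolute constant $C_1\ge100$ such that, with $\ell=\lceil C_1d/b^2\rceil$, any given $\ell$ consecutive times include at least $\ell/4$ balanced times with probability at least $1-3e^{-d}$.

*Proof.* Put $\Psi_t=(|V_t|^2+d^2M^2)^{1/2}+(I_t^2+M^2)^{1/2}$. Condition on $\mathcal F_t$, write $(I,V,X)=(I_t,V_t,X_{t+1})$, and set
$$u=\frac{V\cdot X}{(|V|^2+d^2M^2)^{1/2}},\qquad w=\frac I{(I^2+M^2)^{1/2}} .$$
Concavity of the square root gives $\Psi_{t+1}-\Psi_t\le Z_{t+1}(u+w)+1/M$.

The conditional mean of $Z_{t+1}(u+w)$ is $-b\Gamma$, where $\Gamma=\mathbb E[(u+w)\operatorname{sgn}(dI+V\cdot X)]$. Average the integrand over $X$ and $-X$. The result is $|u|$ if $|V\cdot X|>d|I|$, it is $|w|$ if $|V\cdot X|<d|I|$, and it is $(|u|+|w|)/2$ at equality. So $\Gamma\ge0$. If $t$ is not balanced, then $\Gamma\ge1/16$, by the following two cases.

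- Suppose $|V|\ge dM$. By Paley–Zygmund, $|V\cdot X|\ge|V|/2$ with probability at least $3/16$. On this event $|u|\ge1/3$. If also $d|I|\ge|V\cdot X|$, then $|I|\ge M/2$, so $|w|\ge1/3$.
- Suppose $|V|<dM$ and $|I|\ge2M$. By Chebyshev, $|V\cdot X|<d|I|$ with probability at least $3/4$. Also $|w|\ge2/\sqrt5$.

The variable $u$ is a Rademacher sum of variance at most one, and $|w|\le1$. Hence $\frac12\mathbb E[(u+w)^2e^{|u+w|}]\le C_0$ for an absolute constant $C_0\ge1$. Take $\lambda=b/(64C_0)$ and $\theta=\lambda b/32$. Then
$$\mathbb E[e^{\lambda(\Psi_{t+1}-\Psi_t)}\mid\mathcal F_t]\le e^{\lambda/M-\lambda b\Gamma+C_0\lambda^2}\le e^{-\theta+2\theta1\{t\text{ balanced}\}} .$$

At balanced times, including $t=0$, we have $\lambda\Psi_t\le4\lambda dM\le4d$. Therefore
$$\mathbb Ee^{\lambda\Psi_{t+1}}\le e^{-\theta}\,\mathbb Ee^{\lambda\Psi_t}+(e^\theta-e^{-\theta})e^{4d}.$$
By induction, $\mathbb Ee^{\lambda\Psi_t}\le(1+e^\theta)e^{4d}\le3e^{4d}$ for all $t$.

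Let $\nu$ count the balanced times in $[t,t+\ell)$. Iterating the one-step bound and using $\Psi\ge0$ gives $\mathbb Ee^{\theta\ell-2\theta\nu}\le3e^{4d}$. Thus $\mathbb P(\nu<\ell/4)\le3e^{4d-\theta\ell/2}$. Take $\ell=\lceil10d/\theta\rceil$. ∎

### A.2 Later units detect reversed assignments

Fix $\epsilon$, and choose $\kappa\in(0,1/10]$ with $h(\kappa)+3\kappa\le(\epsilon/2)\log2$. Put
$$\beta=2^{-d}e^{(h(\kappa)+\kappa)d},\qquad\eta=e^{-25/\kappa}/20 .$$
In Sections A.2 and A.3, $d$ is sufficiently large in terms of $p$ and $\kappa$.

Fix a deterministic set $F\subseteq[n]$ with $|F|\le\kappa d$. Let $z^F$ be $z$ with its signs reversed on $F$. Define
$$k_t=|F\cap[t]|,\qquad J_t=\sum_{i\in F\cap[t]}Z_i,\qquad\Delta_t=\sum_{i\in F\cap[t]}Z_iX_i .$$
Then
$$G_t(Z^F)=G_t(Z)-2(dJ_{t-1}+\Delta_{t-1}\cdot X_t).\tag{8}$$

For a time $t$ with $k_t\ge1$, put $a_j=(bV_{tj}/\sqrt d,\ \Delta_{tj}/\sqrt{k_t})\in\mathbb R^2$ for $j\in[d]$. Call $t$ *regular* if $|\Delta_t|^2\le8k_td$ and there are at least $\kappa d/5$ disjoint pairs $\{i,j\}$ with $|\det(a_i,a_j)|\ge\eta$.

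**Lemma 2.** If $t\ge m$ and $k_t\ge1$, then $t$ is regular with probability at least $1-3\beta$.

*Proof.* Write $k=k_t$, and let $R$ be a sum of $k$ independent uniform signs. Then $\mathbb P(|R|<\sqrt k/4)\le1/2$. For $k\ge16$ this follows from (LO), and for $k<16$ the event is $\{R=0\}$. Also $\mathbb Ee^{R^2/(4k)}\le\sqrt2$.

For fixed signs $z_i$, the coordinates of $\sum_{i\in F\cap[t]}z_iX_i$ are independent copies of $R$. Call a coordinate *large* if its modulus is at least $\sqrt k/4$. There are fewer than $\kappa d$ large coordinates with probability at most $2^{-d}e^{h(\kappa)d}$. The squared norm exceeds $8kd$ with probability at most $(\sqrt2e^{-2})^d\le2^{-d}$. Take a union bound over the $2^k\le e^{\kappa d}$ sign choices. Outside an event of probability $2\beta$, the vector $\Delta_t$ satisfies the norm bound and has at least $\kappa d$ large coordinates.

Now work under $\mathbb P^\circ$, and condition on $\mathcal F_{t-m}$ and on $(Z_iX_i)_{i\in F\cap[t]}$. This fixes $\Delta_t$. The coordinates of $V_t$ are independent, and each is a constant plus at least $m-k\ge d/b^2$ independent signs.

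If $\Delta_t$ has at least $\kappa d$ large coordinates, form $q=\lfloor\kappa d/2\rfloor\ge2\kappa d/5$ disjoint pairs from them. For one such pair, given $V_{tj}$, the event $|\det(a_i,a_j)|<\eta$ confines $V_{ti}$ to an interval of length at most $8\eta\sqrt d/b$. By (LO), it has probability at most $b/\sqrt d+4\eta\le5\eta$. So at least half of the pairs fail with probability at most $2^q(5\eta)^{q/2}=(20\eta)^{q/2}\le e^{-5d}$. By (7), this failure has $\mathbb P$-probability at most $e^{-d}\le\beta$. ∎

Say that there is a *conflict* at $t$ if $t\notin F$ and $G_t(Z)G_t(Z^F)<0$. Let $\xi_t$ indicate a conflict at one or more of $t+1,t+2,t+3$, and put $\delta_t=\mathbb E[\xi_t\mid\mathcal F_t]$.

**Lemma 3.** There are $c_1=c_1(\kappa)>0$, a positive integer $k_0=k_0(\kappa,p)$ and $\psi_0=\psi_0(\kappa,p)\in(0,1]$ with the following property. Define
$$\psi(0)=0,\qquad\psi(k)=\psi_0\ \ (1\le k<k_0),\qquad\psi(k)=\sqrt k\ \ (k\ge k_0).$$
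If $t$ is balanced and regular, and $t+1,t+2,t+3\in[n]\setminus F$, then $\delta_t\ge c_1b\,\psi(k_t)/\sqrt d$.

*Proof.* Condition on $\mathcal F_t$ and drop the subscript $t$ from $I,V,J,\Delta,k$. For a uniform $x\in\{\pm1\}^d$, let
$$U=d^{-1/2}\sum_ja_jx_j=\big(bV\cdot x/d,\ \Delta\cdot x/\sqrt{kd}\big).$$
We first show that every rectangle $\mathcal R\subseteq[-130,130]^2$ satisfies
$$\mathbb P(U\in\mathcal R)\ge c_1\operatorname{area}(\mathcal R)-C_2/\sqrt d,\tag{9}$$
with $c_1,C_2>0$ depending only on $\kappa$.

Balance and regularity give $\sum_j|a_j|^2\le65^2d$. Let $Q=\{j:|a_j|\le\bar a\}$, where $\bar a=65\sqrt{10/\kappa}$. At most $\kappa d/10$ indices lie outside $Q$, so at least $\kappa d/10$ of the pairs with determinant at least $\eta$ in modulus lie inside it. For each such pair, $a_ia_i^\top+a_ja_j^\top$ has smallest eigenvalue at least $\eta^2/(2\bar a^2)$.

The part of $U$ indexed by $Q$ therefore has covariance eigenvalues in $[\kappa\eta^2/(20\bar a^2),\,65^2]$. The remaining part is independent of it and, by Chebyshev, has norm at most $130$ with probability at least $3/4$. Condition on the remaining part and apply (BE). The error is $O_\kappa(d^{-1/2})$, and the Gaussian density is bounded below in terms of $\kappa$ on $[-260,260]^2$. This proves (9).

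Assume $J\ge0$. The case $J<0$ is the same with the intervals below reflected about zero. Put $k_0=\lceil(C_2/(c_1b))^2\rceil$ and $k'=\max(k,k_0)\le d$. Consider the event
$$E(x):\qquad0<dI+V\cdot x<2\sqrt{k'd},\qquad\sqrt{kd}\le\Delta\cdot x\le2\sqrt{kd}.$$
Since $|bI|<128$, it places $U$ in a rectangle of area $2b\sqrt{k'/d}$ inside $[-130,130]^2$. By (9), its probability is at least $c_1b\sqrt{k'/d}$.

If $k\ge k_0$, then $E(X_{t+1})$ and (8) give a conflict at $t+1$, as required.

If $k<k_0$, suppose that $E(X_{t+3})$ occurs. Given $X_{t+3}$, the variable $R=(X_{t+1}-X_{t+2})\cdot X_{t+3}$ is a sum of $2d$ independent signs. By the central limit theorem, with probability at least some $c(k_0)>0$,
$$0<dI+V\cdot X_{t+3}+R<2\sqrt d .$$
Given the three factor vectors, $(Z_{t+1},Z_{t+2})=(1,-1)$ with probability at least $(1-p)^2$. In that case the displayed quantity equals $G_{t+3}(Z)$, and (8) gives a conflict at $t+3$. Take $\psi_0=c(k_0)(1-p)^2$. ∎

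Set $\Lambda=120\,d^{3/2}/(c_1b^3)$.

**Lemma 4.** Let $0\le t_0<T$ and $T'=T+3\ell\le\min(n,t_0+d^2)$. Suppose $F\subseteq(t_0,T']$, $|F|\le\kappa d$ and $\sum_{t\le T}\psi(k_t)>\Lambda$. Write $\pi_{T'}$ for the law of the first $T'$ assignments. Then
$$\mathbb E\sum_z\min\{\pi_{T'}(z\mid X),\ \pi_{T'}(z^F\mid X)\}\le8d^2\beta .$$

*Proof.* The left side equals $\mathbb E\min(1,L)$, where $L=\pi_{T'}(Z^F\mid X)/\pi_{T'}(Z\mid X)$. Let $\nu$ be the number of conflicts up to time $T'$.

Given $\mathcal F_{t-1}$ and $X_t$, the square root of the $t$-th factor of $L$ has mean at most one, by Cauchy–Schwarz. At a conflict this mean is $\sqrt{1-b^2}\le e^{-b^2/2}$. Hence $\mathbb E[\sqrt L\,e^{b^2\nu/2}]\le1$, and
$$\mathbb E\min(1,L)\le e^{-d}+\mathbb P(\nu\le2d/b^2).$$

Consider the blocks $[t_0+j\ell,\ t_0+(j+1)\ell)$ for $1\le j\le\lceil(T-t_0)/\ell\rceil$. Their union $\mathcal T$ lies in $[m,T'-3]$. By Lemmas 1 and 2, outside an event of probability $6d^2\beta$, each block has at least $\ell/4$ balanced times and every $t\in\mathcal T$ with $k_t\ge1$ is regular.

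On this good event, the bound of Lemma 3 holds at $\ell/4-3|F|\ge\ell/5$ or more times in each block. (It is trivial when $k_t=0$.) Since $\psi(k_t)$ is nondecreasing and vanishes for $t\le t_0$,
$$\sum_{t\in\mathcal T}\delta_t\ge\frac{c_1b}{5\sqrt d}\sum_j\ell\,\psi(k_{t_0+j\ell})\ge\frac{c_1b}{5\sqrt d}\sum_{t\le T}\psi(k_t)\ge\frac{24d}{b^2}.$$

The variable $\xi_t$ is $\mathcal F_{t+3}$-measurable, and $\mathbb E[e^{-\xi_t}\mid\mathcal F_t]\le e^{-\delta_t/2}$. Iterate this within each residue class modulo $3$ and apply Hölder's inequality to get
$$\mathbb E\exp\Big\{\tfrac13\sum_{t\in\mathcal T}(\delta_t/2-\xi_t)\Big\}\le1 .$$
Also $\sum_{t\in\mathcal T}\xi_t\le3\nu$. On the good event, $\nu\le2d/b^2$ makes the exponent at least $2d/b^2\ge d$. Therefore $\mathbb P(\nu\le2d/b^2)\le6d^2\beta+e^{-d}$. Since $e^{-d}\le\beta$, the lemma follows. ∎

### A.3 Proof of Theorem 1

**Lemma 5.** There is $c'_\epsilon\in(0,1]$ such that the following holds for $\rho\le c'_\epsilon b^3$. Let $(t_0,t_0+N]\subseteq[n]$ be a window with $1\le N\le d^2$. There is a deterministic family $\mathcal L$ of subsets of the window, containing $\emptyset$, with three properties.

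(a) $\sum_{F\in\mathcal L}\rho^{|F|}\le e^{\kappa d}$.

(b) If $N=d^2$, no member of $\mathcal L$ contains $t_0+1$.

(c) Let $Z'$ be any vector with $Z'_{A^c}=Z_{A^c}$ whose law given $(X,A)$ is $\pi(\cdot\mid X)$. Let $\mathcal D$ be the set of times in the window at which $Z'$ and $Z$ differ. Then
$$\mathbb P\big(Z'_{[t_0]}=Z_{[t_0]},\ \mathcal D\notin\mathcal L\big)\le2^{-(1-\epsilon/2)d}.$$

*Proof.* For $T$ in the window, put $T'=\min(T+3\ell,\ t_0+N)$. Let $\mathcal P$ be the set of pairs $(T,F)$ with $F\subseteq(t_0,T']$ and $\sum_{t<T}\psi(|F\cap[t]|)\le\Lambda$. We claim that, for $0<\omega\le1$,
$$\sum_{(T,F)\in\mathcal P}\omega^{|F|}\le N(1+N)^{k_0}\exp\big\{\tfrac32(\omega\Lambda)^{2/3}+3\omega\ell\big\}.\tag{10}$$

There are $N$ choices of $T$, and at most $(1+N)^{k_0}$ choices of the first $k_0$ or fewer elements of $F\cap[T]$. Any $j$ further elements of $F\cap[T]$ are determined by their successive gaps $g_1,\dots,g_j\ge1$. These gaps satisfy $\sum_ig_i\sqrt i\le\Lambda$. The number of such integer vectors is at most the volume of the corresponding simplex, which is $\Lambda^j/(j!)^{3/2}$. Moreover,
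$$\sum_{j\ge0}\frac{(\omega\Lambda)^j}{(j!)^{3/2}}\le\Big(\sum_{j\ge0}\frac{(\omega\Lambda)^{2j/3}}{j!}\Big)^{3/2}=e^{\frac32(\omega\Lambda)^{2/3}} .$$
The elements of $F$ in $(T,T']$ contribute a factor of at most $(1+\omega)^{3\ell}$. This proves (10).

Take $\omega=e^{1/\kappa}\rho$. Both $b^3\Lambda/d^{3/2}$ and $b^3\ell/d$ are bounded in terms of $\kappa$ alone. We can therefore choose $c'_\epsilon$ so that $\omega\le1$ and the exponent in (10) is at most $\kappa d/2$. The prefactor is polynomial in $d$, so (10) is at most $e^{\kappa d}$ for large $d$.

Let $\mathcal L$ consist of the sets $F$ such that $(T,F)\in\mathcal P$ for some $T>t_0+N-3\ell$. Then (a) holds. Property (b) holds because $(d^2-3\ell)\psi_0>\Lambda$ for large $d$.

For (c), let $T$ be the largest time in the window with $\sum_{t<T}\psi(|\mathcal D\cap[t]|)\le\Lambda$, and let $F=\mathcal D\cap[T']$. Then $(T,F)\in\mathcal P$ and $F\subseteq A$. Hence
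$$\mathbb P(|F|>\kappa d)\le\sum_{(T,F)\in\mathcal P,\ |F|>\kappa d}\rho^{|F|}\le e^{-d}e^{\kappa d}.$$

If $T>t_0+N-3\ell$, then $\mathcal D=F\in\mathcal L$. In the remaining case, $|F|\le\kappa d$ and $T'=T+3\ell$. The maximality of $T$ then shows that $(T,F)$ satisfies the hypotheses of Lemma 4.

For a fixed pair of this kind, the event in (c) requires $F\subseteq A$ and $Z'=Z^F$ on $[T']$. Given $(X,A)$, both $Z$ and $Z'$ have law $\pi(\cdot\mid X)$. Whatever their coupling, the conditional probability is therefore at most
$$1\{F\subseteq A\}\sum_z\min\{\pi_{T'}(z\mid X),\ \pi_{T'}(z^F\mid X)\}.$$
Since $A$ is independent of $X$, the expectation is at most $\rho^{|F|}\,8d^2\beta$. Summing over pairs and adding the previous bound gives at most $9d^2\beta e^{\kappa d}$. By the choice of $\kappa$, this is at most $2^{-(1-\epsilon/2)d}$ for large $d$. ∎

*Proof of Theorem 1.* Take $c_\epsilon=c'_\epsilon/2$ and write $\beta'=2^{-(1-\epsilon/2)d}$.

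*The first disagreement.* Apply Lemma 5 with $Z'=Z^*$ and $N=d^2$. For each $t\le n-d^2$, the first disagreement occurs at $t$ with probability at most $\beta'$. A union bound proves the last assertion of the theorem.

*Entropy.* Let $f(\rho)=\mathsf H(Z\mid X,A,Z_{A^c})$, and suppose for now that $\rho\le c'_\epsilon b^3$. Put $\mathcal H_{t_0}=\sigma(X,A,Z_{A^c},Z_{[t_0]})$, and let $Z'$ be a conditionally independent copy of $Z$ given $\mathcal H_{t_0}$. Conditioning further on $Z'$ does not change entropies of $Z$ given $\mathcal H_{t_0}$.

For $t_0<n-d^2$, Lemma 5 gives $\mathbb P(Z'_{t_0+1}\ne Z_{t_0+1})\le\beta'$. Hence
$$\mathsf H(Z_{t_0+1}\mid\mathcal H_{t_0})\le h(\beta')\le2^{-(1-\epsilon)d}.$$

For $t_0=\max(n-d^2,0)$, use the window $(t_0,n]$. By (a), the expected number of members of $\mathcal L$ contained in $A$ is at most $e^{\kappa d}$. Splitting on whether $\mathcal D\in\mathcal L$ and using Jensen's inequality,
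$$\mathsf H(Z\mid\mathcal H_{t_0})\le\mathsf H(\mathcal D\mid A)\le\log2+\kappa d+\beta'd^2\le d .$$
The chain rule now gives $f(\rho)\le d+n2^{-(1-\epsilon)d}$ for all $\rho\le c'_\epsilon b^3$.

*Upper bound.* Put $g(B)=\mathsf H(Z_B\mid X,Z_{B^c})$, so that $f(\rho)=\mathbb Eg(A)$. For $t\notin B$, the chain rule gives
$$g(B\cup\{t\})-g(B)=\mathsf H(Z_t\mid X,Z_{B^c\setminus\{t\}}).$$
Differentiating the polynomial $f$ yields $f'(\rho)=\sum_t\mathsf H(Z_t\mid X,A,Z_{A^c\setminus\{t\}})$. This is nondecreasing in $\rho$, because enlarging $A$ removes conditioning. Since $2q(1-q)\le h(q)$ on $[0,1]$, for $\rho\le c_\epsilon b^3$ we obtain
$$n_{\rm eff}\le\sum_t\mathsf H(Z_t\mid X,A,Z_{A^c})=\rho f'(\rho)\le f(2\rho)-f(\rho)\le d+n2^{-(1-\epsilon)d}.$$

*Lower bound.* For $t<n$, the event $\{t,t+1\in A,\ X_t=X_{t+1},\ Z_t\ne Z_{t+1}\}$ has probability at least $\rho^22^{-d}(1-p)$. On this event, exchanging the two assignments changes no later score.

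Condition additionally on $Z_t+Z_{t+1}$ and on all the other assignments. This can only reduce the expected variance in (4). On the event, each of the two orders has conditional probability at least $(1-p)^2$. Half the conditional variance of $Z_t$ is then at least $(1-p)^2$. Sum over $t$. ∎

### A.4 Proof of Theorem 2

Put $\iota(z)=-\log\pi(z\mid X,z_{A^c})$. The variables $\iota(Z)$ and $\iota(Z^*)$ have the same law. Each $z$ with $\iota(z)\ge x$ is drawn with conditional probability at most $e^{-x}$. Counting the vectors within Hamming distance $r$ of $Z$ gives, for $0<r\le a$,
$$\mathbb P(D\le r)\le\mathbb P(\iota(Z)<x)+\mathbb P(|A|>a)+(ea/r)^re^{-x}.\tag{11}$$

*Part (ii).* Write $\iota(Z)=-\log\pi(Z\mid X)+\log\pi(Z_{A^c}\mid X)$. The first term is a sum of bounded variables with conditional means at least $h(p)$. The second is at least $-|A^c|\log2-\log n$ with probability at least $1-1/n$. Thus
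$$\iota(Z)\ge n\{h(p)-(1-\rho)\log2\}-o_P(n).$$
Apply (11) with $a=n$, with $x$ equal to half the main term, and with $r=cn$ for small $c$.

*Part (i).* Let $\eta_1=e^{-10}/8$. By enlarging $C$, we may assume $b^2\le\eta_1$. In particular $b\le1/10$ and $d\ge100$. Below, $C$ denotes absolute constants.

We build a random set $F\subseteq A$ sequentially. Use the notation $J_t,\Delta_t$ of Section A.2 for this set, and put $R_t=dJ_{t-1}+\Delta_{t-1}\cdot X_t$. Call $t$ *eligible* if $t\in A$ and $Z_tR_t\le0$. Add each eligible time to $F$ with probability $1/2$, using a fresh coin. Let $\nu$ be the number of eligible times.

Given $(X,A,Z)$, the realized set $F$ has probability $2^{-\nu}$. So the conditional mean of $2^\nu\pi(Z^F\mid X)/\pi(Z\mid X)$ is at most $e^{\iota(Z)}$. By Markov's inequality, with probability at least $1-1/n$,
$$\iota(Z)\ge\nu\log2-\log\frac{\pi(Z\mid X)}{\pi(Z^F\mid X)}-\log n .\tag{12}$$

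Given the past and $X_t$, time $t$ is eligible with probability between $0.45\rho$ and $\rho$. Hence $\nu\ge0.45\rho n-o_P(n)$. Each $t\in A$ contributes at most $\log(11/9)$ to the log-ratio in (12).

The contribution of $t\notin A$ is bounded, and its conditional mean is a Kullback–Leibler divergence. By (8), this divergence vanishes unless $|G_t|\le2|R_t|$. It is always at most $4b^2/(1-b^2)\le5b^2$. Since $0.45\log2-\log(11/9)>0.11$, the martingale law of large numbers gives
$$\iota(Z)\ge0.11\rho n-5b^2\sum_t1\{|G_t|\le2|R_t|\}-o_P(n).\tag{13}$$

It remains to bound the sum. The nonnegative quantity $dJ_t^2+|\Delta_t|^2$ changes only at $t\in F$, and then by $2d-2|R_t|$. So $\sum_{t\in F}|R_t|\le d|F|$. Taking expectations and using the bounds on the eligibility probability,
$$\sum_t\mathbb E|R_t|\le dn/0.45\le3dn .$$

Let $t>m$ and $v=\eta_1\sqrt d/b$. Take $\mathbb P^\circ$ for time $t-1$ and condition on $\mathcal F_{t-1-m}$. The coordinates of $V_{t-1}$ are independent. By (LO), each has modulus below $v$ with probability at most $b/\sqrt d+\eta_1\le2\eta_1$. At least half of them do so with probability at most $(8\eta_1)^{d/2}=e^{-5d}$. By (7), outside an event of $\mathbb P$-probability $e^{-d}$, there are disjoint sets $Q_1,Q_2$ of at least $d/5$ coordinates each on which $|V_{t-1,j}|\ge v$.

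Condition on such a past. Write $R_t=R^{(1)}+R^{(2)}$, where $R^{(1)}=\sum_{j\in Q_1}\Delta_{t-1,j}X_{tj}$. The two parts are independent and $R^{(1)}$ is symmetric, so each has conditional mean modulus at most that of $R_t$.

If $|G_t|\le2|R_t|$, then $|G_t|\le4|R^{(i)}|$ for some $i\in\{1,2\}$. The variable $R^{(i)}$ does not involve the coordinates of $X_t$ in $Q_{3-i}$. Apply (LO) to those coordinates, given the others. Averaging over the past gives
$$\mathbb P(|G_t|\le2|R_t|)\le e^{-d}+C\big(d^{-1/2}+b\,\mathbb E|R_t|/d\big).$$

We have $m\le3bn$ and $e^{-d}\le d^{-1/2}\le b$. The sum in (13) therefore has mean at most $Cbn$. Markov's inequality gives
$$\mathbb P(\iota(Z)<0.05\rho n)\le Cb^3/\rho+o(1).$$
Finally, apply (11) with $x=0.05\rho n$, $a=1.01\rho n$ and $r=\rho n/200$. Then $(ea/r)^r\le e^{0.032\rho n}$, and the last two terms of (11) tend to zero. ∎

### A.5 Proofs of the validity and power results

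*Proof of Proposition 1.* (i) Suppose the data $(z,y)$ make the rule stop at batch $j<K$ and select $B$. Put $R=1+\sum_t|y_t|$. Define potential outcomes by $Y_t(z_t)=y_t$ and
$$Y_t(-z_t)=\begin{cases}-z_tR,&t\text{ in a batch before }j,\\ z_tR,&t\text{ in batch }j,\\ y_t,&t\in B.\end{cases}$$
Then $H_B$ holds. Reversing any assignment in a batch before $j$ makes that batch sum positive, so the rule stops earlier. Reversing any assignment in batch $j$ makes its sum negative, so the rule does not stop there.

For this $W$, the event $\{\hat{\mathcal S}=B\}$ is therefore exactly $\{Z_{B^c}=z_{B^c}\}$, and the observed outcomes on it equal $y$. So (3) is (5).

(ii) Each of the $K$ possible selections $B$ has probability at least $\gamma/K$ given $W$. Under $H_B$,
$$\mathbb P(\text{reject},\ \hat{\mathcal S}=B\mid W)\le\mathbb P(P_B\le\alpha\gamma/K\mid W)\le\alpha\,\mathbb P(\hat{\mathcal S}=B\mid W).\qquad∎$$

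*Proof of Theorem 3.* (i) For a fixed set $B$, let $E_B=\{\hat{\mathcal S}=B\subseteq A\}$. This event is a function of $(X,S,Z_{B^c},\zeta_{B^c})$. Let $\tilde Z$ be a fresh draw from $\pi(\cdot\mid X,Z_{B^c})$, and let $D_B$ be its Hamming distance from $Z$. Then
$$\mathbb E[1_{E_B}\varphi(Z,Y(Z))]=\mathbb E[1_{E_B}\varphi(\tilde Z,Y(\tilde Z))].$$
On the other hand, (5) gives $\mathbb E[1_{E_B}\varphi(\tilde Z,Y(Z))]\le\alpha\,\mathbb P(E_B)$.

Condition on $(X,S,Z,\tilde Z,\zeta_{B^c})$. The vectors $Y(Z)$ and $Y(\tilde Z)$ agree outside $B$. On $B$ they are Gaussian with identity covariance, and their means are at distance at most $\bar\tau\sqrt{D_B}$. By Pinsker's inequality, their laws are within $\bar\tau\sqrt{D_B}/2$ in total variation. Summing over $B$ and using Cauchy–Schwarz,
$$\mathbb P(\text{reject},\ \hat{\mathcal S}\subseteq A)\le\alpha+\tfrac12\bar\tau\Big(\sum_B\mathbb E[1_{E_B}D_B]\Big)^{1/2}.$$

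Let $\bar Z=\mathbb E[Z\mid X,A,Z_{A^c}]$. When $B\subseteq A$, this is a function of $(W,Z_{B^c})$. Since the conditional mean minimizes squared error, on that event
$$\mathbb E[D_B\mid W,Z_{B^c}]=\tfrac12\sum_t\operatorname{Var}(Z_t\mid W,Z_{B^c})\le\tfrac12\mathbb E\big[|Z-\bar Z|^2\mid W,Z_{B^c}\big].$$
The events $E_B$ are disjoint, so $\sum_B\mathbb E[1_{E_B}D_B]\le\frac12\mathbb E|Z-\bar Z|^2=n_{\rm eff}$.

(ii) Given $(X,S,Z,Z^*)$, the difference $\sum_{t\in A}(Z_t-Z_t^*)Y_t$ is $N(\tau_nD,4D)$. For any $c>0$, the expected p-value is therefore at most $\mathbb P(D\le cn)+e^{-c\tau_n^2n/8}$. Apply Theorem 2 and Markov's inequality. ∎

*Proof of Corollary 1.* (i) Given $(X,S,Z)$, the batch sums are independent Gaussians. A batch of size $q$ contained in $A^c$ has a positive sum with probability at most $e^{-q/8}$. With probability tending to one, no such batch stops the rule, and then $\hat{\mathcal S}\subseteq A$. A batch contained in $A$ has a positive sum with probability at least $1/2$. So only $O_P(1)$ batches that meet $A$ are discarded.

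(ii) Theorem 1 with $\epsilon=1/2$ gives $n_{\rm eff}\le d+1$. By Proposition 1(i), Theorem 3(i) and part (i), the rejection probability is at most
$$\alpha+\tfrac12\tau_n\sqrt{d+1}+o(1)=\alpha+o(1).$$

(iii) Let $B$ be $A$ or one of the $K$ possible selections contained in $A$. By (6),
$$T_B\ge\tfrac12(1-b)\tau_n|B|+\sum_{t\in B}(Z_t+b\operatorname{sgn}G_t)\zeta_t .$$
Given $(X,S,Z)$, the last sum is centered Gaussian with variance at most $4n$. With probability tending to one, it is at least $-3\sqrt{n\log n}$ for all these sets at once, and $\sum_tY_t^2\le2n$.

On this event, for large $n$, every such $B$ with $|B|\ge\rho n/2$ satisfies $P_B\le e^{-c\tau_n^2n}=o(1/K)$, for some $c=c(p,\rho)>0$. With probability tending to one, these sets include $A$ and, by part (i), the output of Gao's rule. The perturbed procedure uses that output with probability $1-\gamma$. ∎
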